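\documentclass[journal,onecolumn]{IEEEtran}

\usepackage{cite}
\usepackage{amsmath}
\usepackage{amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newcommand{\Tr}{{\rm Tr}}
\newcommand{\Id}{{\rm Id}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\rms}[1]{\|#1\|_{\rm rms}}

\begin{document}

\title{How Many Feedback Pulses Stabilize\\ the Central Eigenstate of a Spin?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Feedback can force a continuous measurement of angular momentum to end in a prescribed eigenstate. We determine how often the controller must act when it uses instantaneous rotations about one transverse axis and the target is the eigenstate $m=0$ of a large integer spin $j$. At any fixed positive detection efficiency, the least expected number of rotations is asymptotic to $\log_2\log j$ for the worst initial state and to $\log_3\log j$ for a polarized one. In the polarized case we also find the exponent of the best success probability for each fixed number of rotations. If the state must collapse completely between rotations, order $\log j$ rotations are necessary.
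\end{abstract}

\section{Introduction}

\IEEEPARstart{A}{ quantum} measurement takes time. When a spin is probed by a weak optical field, its conditional state wanders for a while before it settles on an eigenstate of the measured observable, and a controller can intervene before the outcome is decided. Van Handel, Stockton and Mabuchi \cite{vHSM} posed this as a stabilization problem for the quantum filter, with one transverse magnetic field as the actuator. They verified global stability of particular feedback laws for spin $\tfrac12$ and for the eigenstate $m=0$ of spin $1$. Global stabilization was later achieved for every spin \cite{MvH}, and with exponential convergence \cite{LAM,CSR}.

These controllers act continuously while the measurement runs. Another possibility is to alternate periods of observation with short pulses of the field. This is described informally in \cite{SvHM}, where it is pointed out that one cycle of measurement and control cannot suffice. How many cycles are needed? The answer tells us how far the feedback of \cite{vHSM} can be thinned out without losing control of the outcome.

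The best previous bound that we know of is due to Yu {\it et al.}\ \cite{Yu}. They alternate rotations with projective measurements, allow resets, and reach the Dicke state $m=0$ from a polarized spin in $O(\log j)$ expected rounds. This bound is also used in recent circuit constructions \cite{Zi}. A bounded number of steps is possible if nonlinear phase gates are available \cite{Huang}, but a magnetic field does not provide such gates.

We solve the problem to leading order for the target $m=0$ and integer $j\to\infty$, at fixed detection efficiency. Global stabilization takes $(1+o(1))\log_2\log j$ expected pulses in the worst case, and a polarized spin takes $(1+o(1))\log_3\log j$. The lower bounds allow the times and angles of the pulses to depend arbitrarily on the past observations. We also show that the order $\log j$ in \cite{Yu} is optimal for projective measurements. Interrupting the collapse therefore saves exponentially many pulses.

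Our controller combines known ideas. Recentering a measured spin by a rotation is the basis of feedback spin squeezing \cite{TMW,SvHM}. A cube root recursion like ours, also caused by the curvature of the sphere, occurs in the phase estimation scheme of Pezz\`e and Smerzi \cite{PS}, which uses a cascade of separately prepared squeezed ensembles. Restarting when the fidelity becomes low follows \cite{MvH}. Most of our work goes into proving that no pulsed controller does better.

The remaining sections proceed as follows. Section \ref{sec:model} sets up the control problem and states the results. Section \ref{sec:geometry} collects estimates on rotated eigenstates. These yield the lower bounds in section \ref{sec:lower}, and section \ref{sec:upper} constructs controllers that attain them.

\section{The filter and its pulsed control}
\label{sec:model}

\subsection{The physical model}

Let $j\ge1$ be an integer and $n=2j+1$. In the orthonormal basis $\psi_{-j},\ldots,\psi_j$ of $\mathbb{C}^n$ we have
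\begin{equation}
 J_z\psi_m=m\psi_m,\qquad
 J_x\psi_m=c_m\psi_{m+1}+c_{m-1}\psi_{m-1},\qquad
 J_y\psi_m=-ic_m\psi_{m+1}+ic_{m-1}\psi_{m-1},
\end{equation}
with $c_m=\frac12\sqrt{(j-m)(j+m+1)}\le j$. We call the integers $-j,\ldots,j$ {\it levels}, and write $P_I$ for the projector onto an interval $I$ of levels. A {\it rotation} is a unitary $e^{-i\omega\cdot J}$, $\omega\in\mathbb{R}^3$. The actuator produces the rotations $R_\theta=e^{-i\theta J_y}$, for which
\begin{equation}
\label{eq:rot}
 J_\theta:=R_\theta^*J_zR_\theta=\cos\theta\,J_z-\sin\theta\,J_x,\qquad
 R_\theta^*J_xR_\theta=\cos\theta\,J_x+\sin\theta\,J_z,\qquad
 R_\pi\psi_m=\pm\psi_{-m}.
\end{equation}

With the field off, the conditional state obeys the filtering equation of \cite{vHSM},
\begin{equation}
\label{eq:filter}
 d\rho_t=-\tfrac12M[J_z,[J_z,\rho_t]]\,dt
 +\sqrt{M\eta}\,(J_z\rho_t+\rho_tJ_z-2\Tr[J_z\rho_t]\rho_t)\,dW_t .
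\end{equation}
Here $M>0$ is the measurement strength, $\eta\in(0,1]$ is the detection efficiency, and the observation is $dY_t=2\sqrt{M\eta}\,\Tr[J_z\rho_t]\,dt+dW_t$. The diagonal entries of $\rho_t$ are martingales, and $\rho_t$ converges a.s.\ to an eigenstate, which is $\psi_m\psi_m^*$ with probability $(\rho_0)_{mm}$ \cite{vHSM,LAM}.

\subsection{The control problem}

\begin{definition}
A {\it pulsed controller} consists of stopping times $0\le\tau_1\le\tau_2\le\cdots\le\infty$ of the observations, with $\tau_l\to\infty$, and angles $\theta_l$ known at time $\tau_l$. Both may depend on $\rho_0$ and on an independent random seed. At each finite $\tau_l$ the state $\rho$ is replaced by $R_{\theta_l}\rho R_{\theta_l}^*$; between pulses it obeys (\ref{eq:filter}). The number of finite $\tau_l$ is denoted by $N$.
\end{definition}

We say that a trajectory {\it succeeds} if $\rho_t\to\psi_0\psi_0^*$. Let $\mathcal{N}(\rho_0)$ be the infimum of $\EE N$ over pulsed controllers that succeed a.s., and let $S_k(\rho_0)$ be the supremum of $\PP[N\le k\mbox{ and success}]$ over all pulsed controllers. Then
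\begin{equation}
\label{eq:NS}
 \mathcal{N}(\rho_0)\ge k\,(1-S_k(\rho_0)).
\end{equation}
As in \cite{vHSM}, the target is {\it globally stable} if it is stable in probability and every initial state succeeds a.s. In the next two theorems $M$ and $\eta$ are fixed, and $j\to\infty$ through the integers.

\begin{theorem}
\label{th:three}
For the polarized initial state, $\mathcal{N}(\psi_j\psi_j^*)=(1+o(1))\log_3\log j$. Moreover, for every fixed $k\ge1$,
\begin{equation}
 S_k(\psi_j\psi_j^*)=j^{-3^{1-k}/2+o(1)}.
\end{equation}
\end{theorem}

Thus the best success probabilities with one, two and three pulses have exponents $-\frac12$, $-\frac16$ and $-\frac1{18}$.

\begin{theorem}
\label{th:two}
There is a pulsed controller that makes $\psi_0\psi_0^*$ globally stable with $\sup_{\rho_0}\EE N\le(1+o(1))\log_2\log j$. Conversely, $\mathcal{N}(\Id/n)\ge(1-o(1))\log_2\log j$.
\end{theorem}

\begin{theorem}
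\label{th:proj}
Suppose that every rotation is followed by a projective measurement of $J_z$. Then any adaptive choice of rotations needs at least $c\log j$ expected rounds to reach $\psi_0$ from $\psi_j$, for an absolute constant $c>0$. This remains true if resets to $\psi_j$ are free.
\end{theorem}

Throughout, $C$ denotes an absolute constant that may change from line to line. We write $\|\cdot\|$ for the vector and operator norms and $\|\cdot\|_2$ for the Hilbert--Schmidt norm. We will often use the weights
\begin{equation}
 w_m=\frac1{1+|m|}\quad(m\in\mathbb{Z}),\qquad w(I)=\sum_{m\in I}w_m\le C\log n .
\end{equation}

\subsection{A linear representation}

In the linear form of the filter \cite{MvH,LAM}, $Y$ is a Wiener process under a reference measure $\PP_0$. The physical law up to time $t$ has density $\Tr\tilde\rho_t$, and $\rho_t=\tilde\rho_t/\Tr\tilde\rho_t$. Over a period of length $t$ without pulses, in which $Y$ increases by $y$, the entry $\tilde\rho_{mm'}$ is multiplied by
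\begin{equation}
\label{eq:zakai}
 \exp\left(\sqrt{M\eta}\,(m+m')y-\tfrac12M\eta(m+m')^2t-\tfrac12M(m-m')^2t\right).
\end{equation}

To factorize this expression, adjoin an independent Wiener process $Y^\perp$, which the controller does not see, and put $Y'=\sqrt\eta\,Y+\sqrt{1-\eta}\,Y^\perp$. With $\tau_0=0$ define
\begin{equation}
 K_l=\exp\left(\sqrt M\,(Y'_{\tau_l}-Y'_{\tau_{l-1}})J_z-M(\tau_l-\tau_{l-1})J_z^2\right),\qquad
 X_l=R_{\theta_l}K_lX_{l-1},\qquad X_0=\rho_0^{1/2}.
\end{equation}
If $\tau_l=\infty$ we set $K_l=0$ and $\theta_l=0$. By (\ref{eq:zakai}), the average of $X_lX_l^*$ over $Y^\perp$ is $\tilde\rho$ just after the $l$th pulse.

The target population is a nonnegative martingale between pulses. The probability of succeeding with $N=l$ is therefore at most the expectation, on $\{\tau_l<\infty\}$, of this population after pulse $l$. Hence
\begin{equation}
\label{eq:success}
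 \PP[N\le k\mbox{ and success}]\le\sum_{l=0}^k\EE_0\|\psi_0^*X_l\|^2 .
\end{equation}

\begin{definition}
A random diagonal matrix $K\ge0$ is a {\it window} if $\{m:K_{mm}>u\}$ is an interval for every $u\ge0$, and $\EE K_{mm}^2\le1$ for every $m$.
\end{definition}

Under $\PP_0$, each $K_l$ is a window conditionally on the history up to $\tau_{l-1}$. Indeed, its diagonal is log-concave in $m$, and each squared entry is a stopped exponential martingale. In particular $\EE_0\|X_l\|_2^2\le1$. The lower bounds use nothing else about the measurement.

\section{Geometry of rotated eigenstates}
\label{sec:geometry}

\subsection{Circles on the sphere}

The following picture is not used in the proofs, but it explains the two bases. Think of the spin as a point on a sphere of radius $j$ and of the target as the equator. Measuring the height to within $\Delta$ disturbs the azimuth by about $1/\Delta$. If the height is found to be $z$, the correcting pulse converts this disturbance into a height error of order $z/\Delta$. The best choice is $\Delta\approx z^{1/2}$.

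Near the plane $J_y=0$, however, a tilted equator is tangent to the circles of constant height. The error is then only $z/\Delta^2$, which permits $\Delta\approx z^{1/3}$. A polarized spin starts in this plane, but the actuator cannot move other states into it. We need quantum estimates for both kinds of crossing.

\subsection{Tangent crossings}

We have $\|e^{\pm J_z}J_ye^{\mp J_z}\|\le(\cosh1+\sinh1)j\le3j$, and so $\|e^{\pm J_z}R_\theta e^{\mp J_z}\|\le e^{3j|\theta|}$. For intervals $I,I'$ at distance at least $D$ it follows that
\begin{equation}
\label{eq:speed}
 \|P_IR_\theta P_{I'}\|\le e^{3j|\theta|-D}.
\end{equation}

\begin{proposition}
\label{pr:tangent}
For every rotation $U$ and interval $I$ we have $\|P_IU\psi_0\|^2\le C\sqrt{w(I)}$.
\end{proposition}

\begin{IEEEproof}
By Euler angles and (\ref{eq:rot}) we may take $U=R_\theta$ with $0\le\theta\le\pi/2$. Let $I$ contain $\ell\ge1$ levels and let $a=\min_I|m|$. As $w(I)\ge\ell/(a+\ell)$, it suffices to prove the bound $C\sqrt{\ell/a}$ when $\ell<a$. If $j\theta\le a/6$, then (\ref{eq:speed}) gives the bound $e^{-a}$.

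Otherwise consider the characteristic function $\varphi(\alpha)=\psi_0^*R_\theta^*e^{i\alpha J_z}R_\theta\psi_0$. It equals the Legendre polynomial $\mathsf{P}_j(\cos\gamma)$, where $\gamma$ is the angle through which this rotation moves the $z$-axis. Since $\sin(\gamma/2)=\sin\theta\,|\sin(\alpha/2)|$, we have $\sin\gamma\ge\theta|\alpha|/5$ for $|\alpha|\le1$. Bernstein's inequality \cite[Thm.~7.3.3]{Szego} gives $|\mathsf{P}_j(\cos\gamma)|\le(j\sin\gamma)^{-1/2}$. Esseen's inequality \cite[Ch.~III]{Petrov} bounds the probability of an interval of length $\ell$ by $C\ell\int_{-1/\ell}^{1/\ell}|\varphi|$. Together they give $C\sqrt{\ell/(j\theta)}\le C\sqrt{\ell/a}$.
\end{IEEEproof}

\subsection{Transverse crossings}

For $j^{-1/2}\le\epsilon\le1$ we cut away a neighborhood of the plane $J_y=0$ by means of
\begin{equation}
 \chi=\chi_++\chi_-,\qquad \chi_\pm=\min\{1,\max\{0,\pm J_y/(\epsilon j)-1\}\}.
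\end{equation}
These contractions commute with $R_\theta$. In an eigenbasis of $J_y$ the matrix $J_\theta$ is tridiagonal with entries of modulus at most $j$, while the cutoffs have Lipschitz constant $1/(\epsilon j)$. Hence
\begin{equation}
\label{eq:comm}
 \|[J_\theta,\chi]\|\le2/\epsilon,\qquad \|[J_\theta,\chi_\pm]\|\le2/\epsilon .
\end{equation}
The next proof is a positive commutator argument in the spirit of \cite{Mourre}.

\begin{proposition}
\label{pr:transverse}
For all levels $a,m$ and all $\theta$ we have $j|\sin\theta|\,|\psi_m^*R_\theta\chi\psi_a|^2\le C\epsilon^{-3}$.
\end{proposition}

\begin{IEEEproof}
Assume $\sin\theta\ne0$. We bound the coordinate $u_a$ of $u=\chi_+R_\theta^*\psi_m$; the proof for $\chi_-$ is the same. By (\ref{eq:comm}), $\|(J_\theta-m)u\|\le2/\epsilon$, so $|u^*[J_\theta,P_{(b,j]}]u|\le4/\epsilon$ for $-j\le b<j$. As $[J_x,P_{(b,j]}]=c_b(\psi_b\psi_{b+1}^*-\psi_{b+1}\psi_b^*)$, this says
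\begin{equation}
 2c_b\,|{\rm Im}(\bar u_bu_{b+1})|\le\frac{4}{\epsilon|\sin\theta|}.
\end{equation}
For a real function $g$ and $v=g(J_z)u$ we obtain
\begin{equation}
\label{eq:current}
 |v^*J_yv|=\Big|\sum_b2c_b\,g(b)g(b+1)\,{\rm Im}(\bar u_bu_{b+1})\Big|
 \le\frac{4}{\epsilon|\sin\theta|}\sum_{b=-j}^jg(b)^2 .
\end{equation}
Let $d$ be the largest odd integer with $d-1\le\epsilon j/2$, so that $d\ge\epsilon j/4$. Choose
\begin{equation}
 g(b)=\frac{\sin(d\arcsin x)}{d\cdot x},\qquad x=\frac{b-a}{2j}.
\end{equation}
This is a polynomial of degree $d-1$ with $g(a)=1$. On the levels it satisfies $|g(b)|\le\min\{1,2j/(d|b-a|)\}$, so $\sum_bg(b)^2\le C/\epsilon$.

Now $u$ lies in the spectral subspace $J_y\ge\epsilon j$, and each factor $J_z$ changes the eigenvalue of $J_y$ by at most one. Thus $v$ lies in the subspace $J_y\ge\epsilon j/2$, and $v^*J_yv\ge\frac12\epsilon j\|v\|^2\ge\frac12\epsilon j|u_a|^2$. Comparison with (\ref{eq:current}) gives the result.
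\end{IEEEproof}

\subsection{The weight of the plane $J_y=0$}

We must also control what the cutoff discards. Let $\Pi_\omega$ project onto the coherent state in the direction $\omega\in S^2$, that is, the top eigenvector of $\omega\cdot J$. Let $d\omega$ be the uniform probability measure, and put
\begin{equation}
 G=n\int|\omega_y|^{-1/2}\,\Pi_\omega\,d\omega .
\end{equation}
We recall from \cite{Arecchi} that $n\int\Pi_\omega\,d\omega=\Id$ and that
\begin{equation}
\label{eq:husimi}
 n\,\psi_m^*\Pi_\omega\psi_m=n\binom{2j}{j+m}\beta^{j+m}(1-\beta)^{j-m},\qquad \beta=\frac{1+\omega_z}2 .
\end{equation}
In particular $G\ge\Id$ and $\Tr\,G=2n$. By symmetry $G$ commutes with $J_y$.

Let $\bar s=\lceil\log_2n\rceil$. Given a shift $h\in\{0,\ldots,2^{\bar s}-1\}$ and a scale $0\le s\le\bar s$, let $\mathcal{D}_s$ be the partition of the levels according to the value of $\lfloor(m+h)/2^s\rfloor$.

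\begin{proposition}
\label{pr:plane}
The operator $G$ has the following properties.
\begin{enumerate}
\item For $j^{-1/2}\le\epsilon\le1$, the projector onto $|J_y|\le2\epsilon j$ is at most $2\sqrt\epsilon\,G$. Hence $(\Id-\chi)^2\le2\sqrt\epsilon\,G$.
\item If $|m|\le j/2$, then $\psi_m^*G\psi_m\le C$.
\item For every $s$, the average of $\sum_{I\in\mathcal{D}_s}P_IGP_I$ over $h$ is at most $CG$.
\end{enumerate}
\end{proposition}

\begin{IEEEproof}
Under the density (\ref{eq:husimi}) the azimuth $\phi$ is uniform and $\beta$ has an independent beta law. Its moments give $\EE\omega_z^2\le(m/j)^2+1/j$. Exchanging the axes and using Jensen's inequality, we see that the eigenvalues of $G$ on $|J_y|\le2\epsilon j$ are at least $(5\epsilon^2)^{-1/4}$. This proves 1). For 2), use $|\omega_y|=2\sqrt{\beta(1-\beta)}\,|\sin\phi|$, the integrability of $|\sin\phi|^{-1/2}$, and
\begin{equation}
 \EE\frac1{\beta(1-\beta)}=\frac n{j+m}+\frac n{j-m}\le C .
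\end{equation}

The average in 3) multiplies $G_{mm'}$ by $\max\{0,1-|m-m'|/\ell\}$, where $\ell=2^s$. It is thus an average of $e^{i\alpha J_z}Ge^{-i\alpha J_z}$ against the Fej\'er kernel, and its effect is to convolve $|\omega_y|^{-1/2}$ with that kernel in the azimuth. On $[-\pi,\pi]$ the kernel has the majorant $C\min\{\ell,1/(\ell\alpha^2)\}$, which decreases in $|\alpha|$ and has bounded integral. It therefore suffices that the average of $|\sin|^{-1/2}$ over $[\phi-a,\phi+a]$ be at most $C|\sin\phi|^{-1/2}$ for $0<a\le\pi$. If $a\le\frac12|\sin\phi|$ this bound holds pointwise. Otherwise it holds because the average is at most $Ca^{-1/2}$.
\end{IEEEproof}

\section{Limits on pulsed stabilization}
\label{sec:lower}

\subsection{A simpler problem: complete collapse}

\begin{IEEEproof}[Proof of Theorem \ref{th:proj}]
By Euler angles we need only consider $R_\theta$. Let $|m|\le j/2$ and $0<D\le j$, and let $I$ be an interval of $\ell$ levels at distance at least $D$ from both $m$ and $-m$. We claim that
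\begin{equation}
\label{eq:seventh}
 \|P_IR_\theta\psi_m\|^2\le C(\ell/D)^{1/7}.
\end{equation}
We may assume $1\le\ell\le D$ and, by (\ref{eq:rot}), $|\theta|\le\pi/2$. If $j|\theta|\le D/6$, use (\ref{eq:speed}). Otherwise split $\psi_m=\chi\psi_m+(\Id-\chi)\psi_m$. Propositions \ref{pr:transverse} and \ref{pr:plane} give the bound $C\ell/(\epsilon^3D)+C\sqrt\epsilon$, and we choose $\epsilon=(\ell/D)^{2/7}\ge j^{-1/2}$.

Put $f(m)=\min\{\log(1+|m|),\frac17\log j\}$ and consider a round that leads from $m$ to $m'$. For $x\ge2$, the event $f(m')\le f(m)-x$ means that $m'$ belongs to
\begin{equation}
 I=\{m':1+|m'|\le e^{f(m)-x}\},
\end{equation}
an interval of at most $2e^{f(m)-x}$ levels. If $|m|\le j/2$, its probability is at most $Ce^{-x/7}$, by (\ref{eq:seventh}) with $D=(1+|m|)/2$. If $|m|>j/2$, note that $|m'|\le j/4$ on $I$. Applying (\ref{eq:seventh}) to $\psi_{m'}$ and the interval $\{m\}$ shows that each such $m'$ has probability at most $Cj^{-1/7}$, for a total of $Ce^{-x}$.

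Integrating over $x$, the conditional expected decrease of $f$ in one round is at most $C$. A reset cannot decrease $f$. As $f$ must fall from $\frac17\log j$ to $0$, optional stopping proves the theorem.
\end{IEEEproof}

\subsection{Removing the stopping times}

A controller that watches the collapse can wait for a favorable moment. The next result bounds what it gains from this: up to logarithmic factors, a window is no better than a measurement of one of the partitions $\mathcal{D}_s$. The dyadic decomposition is the one familiar from the Rademacher--Menshov inequality.

\begin{proposition}
\label{pr:window}
Let $V$ be a seminorm on $n\times n$ matrices with $V(X)\le n\|X\|_2$. For every window $K$, fixed matrix $X$ and shift $h$,
\begin{equation}
 \EE\,V(KX)^2\le2n^{-3}\|X\|_2^2+C(\log n)^2\sum_{s=0}^{\bar s}\sum_{I\in\mathcal{D}_s}V(P_IX)^2 .
\end{equation}
\end{proposition}

\begin{IEEEproof}
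Write $K=\int_0^{\|K\|}P_{I(u)}\,du$ with $I(u)=\{m:K_{mm}>u\}$. The range $u\le n^{-3}\|K\|$ contributes at most $n^{-2}\|K\|\,\|X\|_2$ to $V(KX)$. On the remaining range $\int du/u=3\log n$, so the Cauchy--Schwarz inequality gives
\begin{equation}
 V(KX)^2\le2n^{-4}\|K\|^2\|X\|_2^2+6\log n\int_0^\infty V(P_{I(u)}X)^2\,u\,du .
\end{equation}
Each $I(u)$ is a disjoint union of at most $2(\bar s+1)$ cells of the partitions. Hence
\begin{equation}
 V(P_{I(u)}X)^2\le2(\bar s+1)\sum_s\sum_{I\in\mathcal{D}_s,\ I\subset I(u)}V(P_IX)^2 .
\end{equation}
For a fixed cell $I$, the integral of $u$ over $\{u:I\subset I(u)\}$ is $\frac12\min_{m\in I}K_{mm}^2$, whose expectation is at most $\frac12$. Finally $\EE\|K\|^2\le n$.
\end{IEEEproof}

\subsection{The polarized spin}

We measure progress by the best overlap that any rotation could produce:
\begin{equation}
 V_3(X)=\max_U\|\psi_0^*UX\| .
\end{equation}
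This seminorm is invariant under rotations, and averaging over $U$ shows that $n^{-1/2}\|X\|_2\le V_3(X)\le\|X\|_2$. It obeys two estimates:
\begin{equation}
\label{eq:V3}
 V_3(P_IX)\le C(\log n)\,V_3(X),\qquad V_3(P_IX)\le Cw(I)^{1/4}\|P_IX\|_2 .
\end{equation}
The first holds because $P_I$ is an integral of the rotations $e^{i\alpha J_z}$ against a Dirichlet kernel, whose $L^1$ norm is at most $C\log n$. The second follows from Proposition \ref{pr:tangent}.

Raise these estimates to the powers $\frac23$ and $\frac43$, multiply them, and sum with H\"older's inequality. We get
\begin{equation}
 \sum_{I\in\mathcal{D}_s}V_3(P_IX)^2\le C(\log n)\,V_3(X)^{2/3}\|X\|_2^{4/3}.
\end{equation}
Set $a_l=\EE_0V_3(X_l)^2$ and apply Proposition \ref{pr:window} conditionally at each step. Its first term is absorbed using $V_3(X)\ge n^{-1/2}\|X\|_2$. Since $\EE_0\|X_l\|_2^2\le1$, H\"older's inequality yields
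\begin{equation}
 a_{l+1}\le C(\log n)^4a_l^{1/3}.
\end{equation}
For $X_0=\psi_j\psi_j^*$ the first window acts as a scalar, so $a_1\le V_3(X_0)^2\le Cj^{-1/2}$ by (\ref{eq:V3}) with $I=\{j\}$. Iterating and using (\ref{eq:success}), we conclude that for all $j,k\ge1$
\begin{equation}
\label{eq:lower3}
 a_k\le C(\log n)^6j^{-3^{1-k}/2},\qquad S_k(\psi_j\psi_j^*)\le Ck(\log n)^6j^{-3^{1-k}/2}.
\end{equation}
The last bound tends to zero for $k=\lfloor\log_3\log j-2\log_3\log\log j\rfloor$. With (\ref{eq:NS}), this proves both impossibility statements in Theorem \ref{th:three}. The proof also covers pulses about arbitrary axes.

\subsection{The unpolarized spin}

To exploit the single axis we use a different seminorm:
\begin{equation}
 V_2(X)=\max_\theta\|\Omega R_\theta X\|_2,\qquad \Omega={\rm diag}(\sqrt{w_m}).
\end{equation}
It is invariant under $R_\theta$, dominates $\|\psi_0^*X\|$, and satisfies $n^{-1/2}\|X\|_2\le V_2(X)\le\|X\|_2$. The cutoff improves the exponent $\frac14$ of (\ref{eq:V3}) to $\frac12$.

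\begin{proposition}
\label{pr:V2}
For every interval $I$,
\begin{equation}
 V_2(\chi P_I\chi X)\le C\epsilon^{-3}(\log n)\,V_2(X),\qquad
 V_2(\chi P_I\chi X)\le C\big(\epsilon^{-3}w(I)\log n\big)^{1/2}\|P_I\chi X\|_2 .
\end{equation}
\end{proposition}

\begin{IEEEproof}
Let $T=R_\theta\chi P_I\chi R_\theta^*$. By (\ref{eq:comm}), the commutator $[J_z,T]$ differs from $-\sin\theta\,R_\theta\chi[J_x,P_I]\chi R_\theta^*$ by at most $4/\epsilon$ in norm. The matrix $[J_x,P_I]$ has at most four nonzero entries, each of modulus at most $j$. Proposition \ref{pr:transverse} thus gives $|m-m'|\,|T_{mm'}|\le C\epsilon^{-3}$. As $\|T\|\le1$, the entries of $\Omega T\Omega^{-1}$ are bounded by $C\epsilon^{-3}A_{mm'}$, where $A_{mm'}=\sqrt{w_m/w_{m'}}\,w_{m-m'}$. Using $w_mw_{m-m'}\le w_{m'}(w_m+w_{m-m'})$ we find
\begin{equation}
 \sum_{m'}A_{mm'}\sqrt{w_{m'}}\le C(\log n)\sqrt{w_m},\qquad
 \sum_mA_{mm'}\sqrt{w_m}\le C(\log n)\sqrt{w_{m'}} .
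\end{equation}
The Schur test gives $\|\Omega T\Omega^{-1}\|\le C\epsilon^{-3}\log n$, which is the first estimate.

For the second we bound $\|\Omega R_\theta\chi P_I\|$ by its Hilbert--Schmidt norm. It then suffices to show
\begin{equation}
 \|\Omega R_\theta\chi\psi_a\|^2\le C\epsilon^{-3}(\log n)\,w_a .
\end{equation}
This is trivial for $a=0$. We treat $a>0$, the other sign being analogous, and take $|\theta|\le\pi/2$ by (\ref{eq:rot}). If $j|\theta|\ge a/24$, sum Proposition \ref{pr:transverse} against $w_m$. Suppose instead that $j|\theta|<a/24$. By (\ref{eq:comm}), $\|(J_z-a)\chi\psi_a\|\le2/\epsilon$, so the part of $\chi\psi_a$ below level $a/2$ has norm at most $4/(\epsilon a)$. By (\ref{eq:speed}), $R_\theta$ moves the other part below level $a/4$ with amplitude at most $e^{-a/8}$. For $m\ge a/4$ we have $w_m\le4w_a$. Altogether
\begin{equation}
 \|\Omega R_\theta\chi\psi_a\|\le\frac4{\epsilon a}+e^{-a/8}+2\sqrt{w_a}\le C\epsilon^{-1}\sqrt{w_a},
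\end{equation}
as required.
\end{IEEEproof}

Now take $X_0=\Id/\sqrt n$ and insert the cutoff at every step:
\begin{equation}
 Z_0=X_0,\qquad Z_l=R_{\theta_l}\chi K_l\chi Z_{l-1},\qquad b_l=\EE_0V_2(Z_l)^2 .
\end{equation}
Multiplying the two estimates of Proposition \ref{pr:V2} and summing with the Cauchy--Schwarz inequality gives
\begin{equation}
 \sum_{I\in\mathcal{D}_s}V_2(\chi P_I\chi Z)^2\le C\epsilon^{-9/2}(\log n)^2\,V_2(Z)\|Z\|_2 .
\end{equation}
Apply Proposition \ref{pr:window} to the seminorm $V_2(\chi\,\cdot)$ and the matrix $\chi Z_l$. As $\EE_0\|Z_l\|_2^2\le1$, we obtain
\begin{equation}
\label{eq:rec2}
 b_{l+1}\le C\epsilon^{-9/2}(\log n)^5\,b_l^{1/2},\qquad b_0\le C(\log n)/n .
\end{equation}

It remains to compare $Z_l$ with $X_l$. Apply Proposition \ref{pr:window} to the seminorm $\|G^{1/2}X\|_2\le\sqrt{2n}\,\|X\|_2$, which is invariant under $R_\theta$, and average over $h$. Parts 3) and 1) of Proposition \ref{pr:plane} give
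\begin{equation}
\label{eq:leak}
 \EE_0\|G^{1/2}X_l\|_2^2\le2\,(C\log^3n)^l,\qquad
 \EE_0\|(\Id-\chi)X_l\|_2^2\le4\sqrt\epsilon\,(C\log^3n)^l .
\end{equation}
Since $\chi$ commutes with the pulses,
\begin{equation}
 X_l-Z_l=(\Id-\chi)X_l+R_{\theta_l}\chi K_l(\Id-\chi)X_{l-1}+R_{\theta_l}\chi K_l\chi(X_{l-1}-Z_{l-1}).
\end{equation}
A window does not increase the mean square Hilbert--Schmidt norm of a matrix determined by the past. The triangle inequality and (\ref{eq:leak}) therefore give
\begin{equation}
\label{eq:hybrid}
 \EE_0\|X_l-Z_l\|_2^2\le16(l+1)^2\sqrt\epsilon\,(C\log^3n)^l .
\end{equation}

Put $\lambda=\log\log j$, $\epsilon=e^{-\lambda^3}$ and $k=\lfloor\log_2\log j-4\log_2\lambda\rfloor$. For large $j$ we have $\epsilon\ge j^{-1/2}$ and $b_0\le j^{-1/2}$, and the factor multiplying $b_l^{1/2}$ in (\ref{eq:rec2}) is at most $e^{5\lambda^3}$. Uniformly in $l\le k$,
\begin{equation}
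 b_l\le e^{10\lambda^3}b_0^{2^{-l}}\le e^{10\lambda^3-\lambda^4/2},\qquad
 \EE_0\|X_l-Z_l\|_2^2\le e^{-\lambda^3/2+O(\lambda^2)} .
\end{equation}
As $\EE_0\|\psi_0^*X_l\|^2\le2b_l+2\EE_0\|X_l-Z_l\|_2^2$, it follows from (\ref{eq:success}) that $S_k(\Id/n)\to0$. By (\ref{eq:NS}) this proves the lower bound in Theorem \ref{th:two}.

\section{Stabilization with few pulses}
\label{sec:upper}

\subsection{A centering step}

A {\it probe of resolution $\Delta$} consists of observing for a time $t=1/(4M\eta\Delta^2)$. Its {\it reading} is $\mu=y/(2\sqrt{M\eta}\,t)$, where $y$ is the increment of $Y$. Suppose the probe takes $\rho$ to $\rho'$, and let $\xi$ be a standard normal variable. For nonnegative functions $f$, (\ref{eq:zakai}) gives
\begin{equation}
\label{eq:probe}
 \EE\,\Tr[\rho'f(\mu,J_z)]=\sum_m\rho_{mm}\,\EE f(m+\Delta\xi,m),\qquad
 \EE\rho'=\EE\big[e^{-ib\xi J_z}\rho\,e^{ib\xi J_z}\big],\qquad b=\frac1{2\sqrt\eta\,\Delta}.
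\end{equation}

Our procedures may abort, after which they apply no more pulses. For a self-adjoint $A$ that may depend on the observations, define at the current stage
\begin{equation}
 \rms{A}=\EE\big[\Tr[\rho A^2];\mbox{ not aborted}\big]^{1/2}.
\end{equation}
This is a seminorm. By (\ref{eq:probe}), a probe preserves $\rms{J_z}$ and leaves $\rms{J_z-\mu}\le\Delta$.

Fix $p\in\{2,3\}$, $0<\delta<\frac1{10}$ and $0<\zeta<\frac14$, and put $q=1/p+\delta$ and $\kappa=3/\eta$. Let $r\ge\zeta j$ be a number known to the controller, with $r=j$ if $p=3$. We call the spin {\it centered at scale $\Delta$} if
\begin{equation}
 \rms{J_z}\le\kappa\Delta,\qquad \rms{r-J_x}\le\kappa j\Delta^{1-p}.
\end{equation}

\begin{proposition}
\label{pr:center}
There is $\Delta_*=\Delta_*(\delta,\zeta,\eta)$ with the following property. Let the spin be centered at a scale $\Delta\in[\Delta_*,\sqrt j]$. Probe with resolution $\Delta'=\Delta^q$, abort if $|\mu|>\Delta^{1+\delta}$, and otherwise apply the pulse $\theta=\arctan(\mu/r)$. This step aborts with probability at most $2\kappa^2\Delta^{-2\delta}$ and leaves the spin centered at scale $\Delta'$.
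\end{proposition}

\begin{IEEEproof}
The abort probability follows from (\ref{eq:probe}) and Chebyshev's inequality. Let $u$ and $\bar u$ be the values of $\rms{r-J_x}$ before and after the probe. A rotation by $\alpha$ changes $J_x$ by at most $j|\alpha|$ in norm, so (\ref{eq:probe}) gives
\begin{equation}
\label{eq:crude}
 \bar u\le u+jb,\qquad b=1/(2\sqrt\eta\,\Delta').
\end{equation}
For $p=3$ we can do better. A rotation by $\alpha$ about the $z$-axis turns $j-J_x$ into $\cos\alpha\,(j-J_x)+j(1-\cos\alpha)\pm\sin\alpha\,J_y$. Also $J_y^2\le j(j+1)-J_x^2\le j+2j(j-J_x)$, so $\rms{J_y}^2\le j(1+2u)$. Hence
\begin{equation}
 \bar u\le u+jb^2+b\sqrt{j(1+2u)}\le2u+\tfrac32jb^2+\tfrac12 .
\end{equation}
In both cases $\bar u\le\eta^{-1}j(\Delta')^{1-p}$ when $\Delta_*$ is large, because $\Delta'/\sqrt j\le\Delta'/\Delta\le\Delta_*^{q-1}$.

For the chosen angle, (\ref{eq:rot}) becomes
\begin{align}
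 R_\theta^*J_zR_\theta&=\cos\theta\,\big((J_z-\mu)+(\mu/r)(r-J_x)\big),\\
 r-R_\theta^*J_xR_\theta&=\cos\theta\,(r-J_x)+r(1-\cos\theta)-\sin\theta\,J_z .
\end{align}
After the pulse we thus have
\begin{align}
 \rms{J_z}&\le\Delta'+\frac{\Delta^{1+\delta}\bar u}{\zeta j}\le\Delta'\Big(1+\frac{\Delta^{-(p-1)\delta}}{\zeta\eta}\Big),\\
 \rms{r-J_x}&\le\bar u+\frac{\Delta^{2+2\delta}}{2\zeta j}+\frac{\kappa\Delta^{2+\delta}}{\zeta j}\le\bar u+\frac{2\kappa j^\delta}{\zeta}.
\end{align}
Since $j(\Delta')^{1-p}\ge\sqrt j\ge\Delta_*$, both bounds have the required form when $\Delta_*$ is large.
\end{IEEEproof}

\subsection{A fixed number of pulses}

We will need the effect of a very small pulse. For fixed $m$ we have $c_m/j\to\frac12$, and $\|J_y/j\|=1$. Thus $J_y/j$ converges strongly, on $\ell^2(\mathbb{Z})\cong L^2(S^1)$, to multiplication by $\sin\phi$. In terms of the Bessel functions $\mathcal{J}_l$,
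\begin{equation}
\label{eq:bessel}
 |\psi_{m'}^*R_{1/j}\psi_m|^2\to\mathcal{J}_{m'-m}(1)^2\qquad(m,m'\mbox{ fixed}),\qquad \mathcal{J}_1(1)\ne0 .
\end{equation}

Start from $\psi_j$ and take $p=3$. A pulse $\pi/2$ centers the spin at scale $\sqrt j$. Another $k-1$ steps center it at scale $\Delta=j^{q^{k-1}/2}$, with total abort probability $o(1)$. Let $\sigma=\EE[\rho;\mbox{ not aborted}]$ and $\sigma^\theta=R_\theta\sigma R_\theta^*$. An extra angle $\theta$ can be included in the last pulse, so $\sigma^\theta_{00}\le S_k:=S_k(\psi_j\psi_j^*)$ for every $\theta$.

Define $\theta_0\in(0,\pi/2)$ by $j\sin\theta_0=10\kappa\Delta$. For large $j$ and $|\theta|\le\theta_0$ we have
\begin{equation}
 \rms{J_\theta+j\sin\theta}=\rms{\cos\theta\,J_z+\sin\theta\,(j-J_x)}\le2\kappa\Delta .
\end{equation}
By Chebyshev's inequality, $F(\theta)=\Tr[P_{(0,j]}\sigma^\theta]$ changes by at least $\frac12$ between $-\theta_0$ and $\theta_0$. All this probability must pass between the levels $0$ and $1$:
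\begin{equation}
 |F'(\theta)|\le2c_0|\sigma^\theta_{01}|\le2j\sqrt{S_k\,\sigma^\theta_{11}} .
\end{equation}
By (\ref{eq:bessel}), $\psi_1$ is a bounded multiple of $P_{\{1\}}R_{1/j}\psi_0$. Thus (\ref{eq:V3}) gives $\|\psi_1^*R_\theta X\|\le C(\log n)V_3(X)$, and (\ref{eq:lower3}) gives $\sigma^\theta_{11}\le C(\log n)^8j^{-3^{1-k}/2}$. Integrating $F'$ we find
\begin{equation}
 S_k\ge\frac{j^{3^{1-k}/2}}{C\kappa^2\Delta^2(\log n)^8}=j^{3^{1-k}/2-q^{k-1}-o(1)} .
\end{equation}
Letting $\delta\to0$ proves the formula for $S_k$ in Theorem \ref{th:three}.

\subsection{Global control}

\begin{proposition}
\label{pr:block}
Let $0<\gamma<\frac12$ and let $j$ be sufficiently large, depending on $\gamma$ and $\eta$. There is a procedure of bounded duration that uses at most $(1+\gamma)\log_p\log j$ pulses and ends with $\EE\rho_{00}\ge1-\gamma$. For $p=3$ it starts from $\psi_j\psi_j^*$. For $p=2$ one procedure works for every initial state.
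\end{proposition}

\begin{IEEEproof}
We first center the spin at scale $\sqrt j$. For $p=3$ this takes one pulse. For $p=2$, begin by waiting until the averaged state is within $1/j$ of a diagonal state in trace norm; by (\ref{eq:probe}) a fixed time suffices for all initial states. Then probe with resolution $\sqrt j$, apply a pulse $\pi/2$, and probe again with the same resolution. By (\ref{eq:rot}), (\ref{eq:probe}) and the estimate leading to (\ref{eq:crude}), the two readings satisfy
\begin{equation}
 \rms{J_x-\mu_1}\le\Big(1+\frac1{2\sqrt\eta}\Big)\sqrt j,\qquad \rms{J_z-\mu_2}\le\sqrt j .
\end{equation}
Write $(\mu_1,\mu_2)=r(\cos\theta,\sin\theta)$ with $r\ge0$. Abort if $r<\zeta j$, and otherwise apply the pulse $\theta$. The new $J_z$ and $J_x-r$ are combinations of $J_x-\mu_1$ and $J_z-\mu_2$ with coefficients of modulus at most one. The spin is therefore centered at scale $\sqrt j$.

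The law of $(\mu_1,\mu_2)$ is affine in the state before the first probe, so to bound the abort probability up to $o(1)$ we may take that state to be $\psi_m\psi_m^*$. If $|m|>j/2$, then $\PP[|\mu_1|<\zeta j]\le16/j$. If $|m|\le j/2$, then $\mu_2$ has the law of $J_y$ in $\psi_m$ plus independent noise of variance $j$. Parts 1) and 2) of Proposition \ref{pr:plane} give $\PP[|\mu_2|<\zeta j]\le C\sqrt\zeta+o(1)$. Choose $\zeta$ so that the abort probability is below $\gamma/5$ for large $j$.

Next, repeat the centering step until the scale falls below $\Delta_*$. This takes at most $1+\log\log j/\log(1/q)$ pulses, and we choose $\delta$ so that $1/\log(1/q)\le(1+\gamma/2)/\log p$. These steps abort with total probability at most $2\kappa^2\sum_{l\ge0}\Delta_*^{-2\delta q^{-l}}$, which is below $\gamma/5$ if we enlarge $\Delta_*$. Now $\rms{J_z}\le\kappa\Delta_*$. Apart from a further probability $\gamma/5$, a projective measurement would thus find $|m|\le m_*:=\kappa\Delta_*\sqrt{5/\gamma}$, a bound independent of $j$.

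Suppose for a moment that we then measure projectively, stop if we find $0$, and otherwise apply $R_{1/j}$ and repeat. By (\ref{eq:bessel}), any fixed number of steps converges in law to a random walk on $\mathbb{Z}$. The walk is symmetric, irreducible and has finite variance, so it is recurrent. There is therefore a number $k_*$, independent of $j$, such that for large $j$ we reach $0$ within $k_*$ steps from every $|m|\le m_*$ with probability at least $1-\gamma/5$.

Finally, replace these finitely many projective measurements by probes of small resolution $\Delta$, rounding each reading to the nearest level $\hat m$. By (\ref{eq:probe}), $\EE[1-\rho'_{\hat m\hat m}]\le\PP[\Delta|\xi|\ge\frac12]$. As $\Delta\to0$ the probe therefore converges to the projective measurement, uniformly in the state, and we can make the total error smaller than $\gamma/5$.
\end{IEEEproof}

The controller is now easy to describe. Leave the field off as long as $(\rho_t)_{00}>\frac12$. Whenever $(\rho_t)_{00}\le\frac12$, run the procedure with $p=2$ to its end, and then return to this rule.

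While the field is off, $1-(\rho_t)_{00}$ is a nonnegative martingale. Starting from $\rho$, it reaches a value $a\in(0,\frac12]$ with probability at most $(1-\rho_{00})/a$. This proves stability in probability. It also shows that each run of the procedure is followed by another with conditional probability at most $2\gamma$. Hence there are a.s.\ finitely many runs, and
\begin{equation}
 \sup_{\rho_0}\EE N\le\frac{1+\gamma}{1-2\gamma}\log_2\log j .
\end{equation}
After the last run the state collapses with $(\rho_t)_{00}>\frac12$ throughout, so its limit is $\psi_0\psi_0^*$. For a polarized spin we use $p=3$ in the first run, which gives
\begin{equation}
 \EE N\le(1+\gamma)\Big(\log_3\log j+\frac{2\gamma}{1-2\gamma}\log_2\log j\Big).
\end{equation}
Letting $\gamma\to0$ sufficiently slowly with $j$ completes the proofs of Theorems \ref{th:three} and \ref{th:two}.

\section{Conclusion}

For the central eigenstate of a large integer spin, the continuous feedback of \cite{vHSM} can be reduced to a doubly logarithmic expected number of pulses, and no further. The saving depends on acting before the collapse is complete, since a controller that waits needs order $\log j$ pulses. The leading constant reflects the geometry of the actuator. A polarized spin can use tangent crossings, while an unpolarized spin cannot reach the plane where they occur in so few steps.

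Several limitations remain. The bounds are asymptotic, and our constants are too crude to select the best design for a small spin. We have treated only the target $m=0$, with known parameters and exact rotations. The lower bounds concern instantaneous pulses; they do not limit the number of switches of a field that stays on during the observation. It would be interesting to determine how the pulse count changes as the target approaches a pole, where the eigenstates become coherent states and the geometry is different.

\end{document}
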